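# Zeros and critical points of mixtures of real-rooted functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear combinations of $n$ rational functions such that the quotient of any two has only real zeros and poles, alternating at most $s$ times around the projective line. On an interval free of zeros and poles of the functions, the number of zeros of a non-zero combination is bounded in terms of $n$ and $s$ alone, whatever the degrees and the number of distinct roots. For $s=2$ we find the optimal bounds: $2n-2$ zeros, and $2n-1$ critical points if the constant function can be added to the family. For general $s$ our bound is not explicit.

## 1 Introduction

Let $f_1,\dots,f_n$ be non-zero real rational functions. By a *mixture* we mean a function
$$F=c_1f_1+\dots+c_nf_n$$
with real weights of either sign. Write $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$. We call a real rational function *$s$-alternating* if all its zeros and poles lie on the circle $\hat{\mathbb R}$, and this circle can be divided into at most $s$ arcs, none containing both a zero and a pole. The family $(f_1,\dots,f_n)$ is *$s$-alternating* if every quotient $f_j/f_l$ is. The zeros and poles of the quotients are the *nodes* of the family, and an open interval without nodes is a *gap*.

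Mixtures of two such functions are easy to control.

**Lemma 1.** *Let $\varphi=f_1/f_2$ be $s$-alternating and non-constant, and let $J$ be a gap. Then $d\varphi/\varphi$ has at most $s-1$ zeros in $J\cup(\mathbb C\setminus\mathbb R)$. In particular, $\varphi$ takes each value at most $s$ times in $J$.*

*Proof.* If the form has $P$ poles, then it has $P-2$ zeros. The poles cut $\hat{\mathbb R}$ into $P$ arcs. On all but at most $s$ of them, $|\varphi|$ has the same limit at both ends, and hence has a critical point. So at least $P-s-1$ zeros lie on arcs other than the one containing $J$. □

**Problem 1.** Is the number of zeros and critical points of a mixture in a gap bounded in terms of $n$ and $s$ alone? What is the best bound for $s=2$?

For the maximum of $n$ functions in place of their sum, such bounds go back to Davenport and Schinzel [DS]. If any two graphs meet at most $s$ times, the upper envelope has boundedly many pieces, and at most $2n-1$ when $s=2$.

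Gaussians are a case in which the count passes from the envelope to the sum. Doan and Novikov [DN] show that a sum of $n$ Gaussians of equal variance has at most $2n-1$ critical points, by approaching the envelope as the variance tends to zero and then applying the heat equation. Related uses of the heat equation are in [S], [CW] and [KMV]. The same bound for the potential of $n$ point charges along a line, conjectured in [GNS], was recently proved by Duan [D] and Oliveira [O].

The general bounds known to us count the factors of the $f_j$. This is so in Khovanskii's theory [K] and in the Wronskian method of [VP] and [KPT]. For instance, [BKLNZ] gives the bound $4n^3d+n$ for combinations of real powers of $n$ positive polynomials of degree at most $d$. We prove that for real-rooted functions the factors need not be counted at all.

**Theorem 1.** *For all $n$ and $s$ there is a number $N(n,s)$ with the following property. If $F$ is a mixture of an $s$-alternating family $(f_1,\dots,f_n)$, then $F/f_1$ is either constant or has at most $N(n,s)$ zeros and critical points in each gap.*

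**Theorem 2.** *Let $(f_1,\dots,f_n)$ be a $2$-alternating family, finite and positive on an open interval $J$, and let $F\not\equiv0$ be a mixture.*

*(a) $F$ has at most $2n-2$ zeros in $J$, counted with multiplicity.*

*(b) If $G\not\equiv0$ is a mixture with non-negative weights, then $F/G$ is either constant or has at most $2n-3$ critical points in $J$.*

*In particular, if $(1,f_1,\dots,f_n)$ is $2$-alternating, a non-constant $F$ has at most $2n-1$ critical points in $J$. All three bounds are optimal.*

As an example, take $r$ arbitrary sequences $(a_{l,1},a_{l,2},\dots)$, $1\le l\le r$, lying in $r$ disjoint intervals, and put $P_{l,m}(x)=(x-a_{l,1})\cdots(x-a_{l,m})$. Any $n$ products $P_{1,m_1}\cdots P_{r,m_r}$ form an $(r+1)$-alternating family. For constant sequences, their mixtures are sparse polynomials restricted to a line, and the Wronskian bounds apply. Theorem 1 gives a bound uniform over all sequences, although the number of free parameters is unlimited. For the functions $x^a(1+x)^b$ on $(0,\infty)$, Theorem 2(a) is due to Avendaño [A].

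Some bound on the alternation is necessary. If $p$ has simple real roots, then so does $p+\epsilon q$ for any real $q$ of smaller degree and small $\epsilon$, and the difference is $\epsilon q$.

Less obviously, both theorems depend on the multiplicities being integers. We have
$$\log(1+\sqrt x)=\int_0^\infty\log\left(1+\frac xa\right)\frac{da}{2\pi\sqrt a\,(1+a)},$$
where the measure has mass $1/2$. By Carathéodory's theorem, $1+\sqrt x$ agrees at any finite set of positive points with a finite product $h=\prod(1+x/a_j)^{m_j}$, where $a_j,m_j>0$ and $\sum m_j=1/2$. In each quotient of $1,\sqrt x,h$, the positive and negative exponents lie on two disjoint arcs. Yet $1+\sqrt x-h$ is not identically zero and has as many zeros as we please.

## 2 Separated case

First we treat $s=2$. The heat equation is replaced by a discrete flow, which repeatedly writes one polynomial as an average of two others. The flow runs on a triangulated polygon supplied by the following result.

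Two $k$-subsets $I,I'$ of $\{1,\dots,N\}$ are *weakly separated* if there are no $a<b<c<d$ belonging alternately to $I\setminus I'$ and $I'\setminus I$, in either order. For $0<k<N$ and $N\ge3$, put
$$\pi(I)=\sum_{a\in I}(a,a^2)\in\mathbb R^2,$$
and let $Q$ be the convex hull of all the points $\pi(I)$.

**Theorem** (Oh, Postnikov, Speyer [OPS, Sections 9–11]). *Every collection of pairwise weakly separated $k$-subsets is contained in a collection $\mathcal C$ on which $\pi$ is injective, such that $\pi(\mathcal C)$ is the vertex set of a subdivision of $Q$ into convex polygons of two kinds. The vertices of a white polygon are sets $S\cup\{a\}$ with a common $S$. The vertices of a black polygon are sets $T\setminus\{a\}$ with a common $T$.*

Triangulate each polygon by diagonals, keeping its colour. No edge is vertical. Ordering vertices by abscissa, a white triangle has its middle vertex below the opposite side, and a black triangle has it above. Maximising $\sum_{a\in I}(a-c)^2$ for real $c$, we see that the upper boundary of $Q$ passes through exactly the sets
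$$B_j=\{1,\dots,k-j\}\cup\{N-j+1,\dots,N\},\qquad j=0,\dots,k.$$
By a *path* we mean a chain of edges from $B_0$ to $B_k$ with increasing abscissa.

**Lemma 2.** *One can pass from the lower boundary of $Q$ to the upper boundary through a sequence of paths. Each step either inserts the middle vertex of a black triangle or deletes the middle vertex of a white triangle.*

*Proof.* Take a path other than the upper boundary, and a maximal run of its edges not on that boundary. Consider the triangles directly above these edges. If one is black, we move across it.

Otherwise each edge of the run has, as an endpoint, the middle vertex of the white triangle above it. That triangle contains the points just above this vertex, so the vertex is not an end of the run. Hence two consecutive edges select their common endpoint. Their triangles overlap, so they coincide, and we move across this triangle. □

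For a real sequence, let $b$ be the number of maximal blocks of equal sign after zeros are deleted. We use three operations: *splitting* a term into two adjacent non-negative multiples of it, *adding* two adjacent terms, and *inserting* a term. The first two do not increase $b$, and the third increases it by at most two.

**Proposition 1.** *Let $(f_1,\dots,f_n)$ be a $2$-alternating family of polynomials of the same degree $k\ge1$, with negative roots and positive coefficients. Let $F=\sum u_jx^j$ and $G=\sum v_jx^j\not\equiv0$ be mixtures, the second with non-negative weights. Then*
$$b(u_0,\dots,u_k)\le2n-1,\qquad b(d_1,\dots,d_k)\le2n-2,\qquad\text{where } d_j=\frac{u_j}{v_j}-\frac{u_{j-1}}{v_{j-1}}.$$

*Proof.* We may assume that no two $f_j$ are proportional. Make a list of linear functions
$$\ell_a=1-\theta_a+\theta_ax,\qquad 0\le\theta_1\le\dots\le\theta_N\le1.$$
It consists of $k$ copies of $1$, then the linear factors of the $f_j$, each repeated as often as its largest multiplicity, and then $k$ copies of $x$. Put $p_I=\prod_{a\in I}\ell_a$.

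After rescaling, $f_j=p_{I_j}$, where $I_j$ always uses the first copies of a repeated factor. The sets $I_j$ are pairwise weakly separated, so they are vertices of a triangulation as above. Moreover $p_{B_j}=x^j$. For a white triangle with $a<b<c$,
$$p_{S\cup\{b\}}=\alpha p_{S\cup\{a\}}+(1-\alpha)p_{S\cup\{c\}}\quad\text{for some }0\le\alpha\le1.\tag{1}$$

Move the path as in Lemma 2, keeping a coefficient at each of its vertices. When a vertex first appears, it receives $c_j$ if it is $I_j$, and zero otherwise. When it is deleted, its coefficient is shared between its neighbours according to (1). This is a splitting followed by two additions.

At the end the coefficients are $u_0,\dots,u_k$. At most $n$ non-zero terms have been inserted, and the first of them gives $b=1$. This proves the first inequality.

For the second we may assume that all weights of $G$ are positive, since all $v_j>0$ and $b$ is lower semicontinuous. Run the process for $F$ and $G$ together. Each vertex carries a pair $(u,v)$ which either is $(0,0)$ or has $v>0$. Ignore the zero pairs and consider the successive differences of the ratios $u/v$.

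- Splitting a pair at most inserts a zero difference.
- Adding two adjacent non-zero pairs replaces their ratios by a weighted mean. The difference between them is split, and each part is added to the neighbouring difference, or dropped at an end.
- Inserting a non-zero pair either adds a difference at an end or replaces a difference by two with the same sum.

Only the last operation can increase $b$, and it does so by at most two. The first insertion leaves $b=0$. □

The next lemma is a form of [DN, Lemma 5].

**Lemma 3.** *Let $g\not\equiv0$ be analytic with at least $z$ zeros in an open interval, and let $h>0$ be continuous. Then for all small $\epsilon\ne0$ of a suitable sign, $g+\epsilon h$ changes sign at least $z$ times.*

*Proof.* Each zero of odd order gives a sign change. For one sign of $\epsilon$, at least half of the chosen zeros of even order give two each. □

*Proof of Theorem 2.* It suffices to count in a bounded interval whose closure lies in $J$. Map it onto $(0,\infty)$ by a real Möbius transformation. All nodes then lie in $(-\infty,0)$. If there are none, the theorem is trivial. Otherwise, after division by a common factor, we are in the setting of Proposition 1. Part (a) follows from Descartes' rule of signs.

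For (b), multiplication of $F$ and $G$ by $1+x$ consists of splitting and adding pairs, so it does not increase $b(d)$. As $m\to\infty$ and $j/m\to x/(1+x)$, the ratio of the $j$-th coefficients of $(1+x)^mF$ and $(1+x)^mG$ tends to $F(x)/G(x)$. Therefore $(F/G)'$ changes sign at most $b(d)-1$ times. This conclusion holds for every polynomial $F$ of degree at most $k$ not proportional to $G$.

Now write
$$(F/G)'=\sum_{j=1}^kd_jH_j,\qquad H_j=\Big(\frac{v_jx^j+\dots+v_kx^k}{G}\Big)'>0.$$
A small change of one non-zero $d_j$ preserves $b(d)$. By Lemma 3, $(F/G)'$ has at most $b(d)-1\le2n-3$ zeros. The last bound of the theorem is the case $G=1$, with $n+1$ functions.

For optimality, take $n$ functions $x^a(1-x)^b$ on $(0,1)$, with large integer exponents, normalised to have maximum $1$ and concentrated near distinct points. Together with $1$ they form a $2$-alternating family, since there are only three nodes. Their sum has $2n-1$ critical points and takes the value $1/2$ at $2n$ points. □

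To return to Gaussians, note that locally uniformly
$$e^{\alpha x+\beta x^2}=\lim_{m\to\infty}\Big(1+\frac xm\Big)^{\lfloor-\beta m^2+\alpha m/2\rfloor}\Big(1-\frac xm\Big)^{\lfloor-\beta m^2-\alpha m/2\rfloor}.\tag{2}$$
Thus Theorem 2 contains, as a limit, the bound $2n-1$ for the local extrema of a Gaussian mixture with arbitrary weights and variances.

## 3 General case

For larger $s$ the triangulation is not available, and we use Wronskians. For a linearly independent family put
$$\omega=\frac{W(f_1,\dots,f_n)}{f_1\cdots f_n}.$$
This rational function depends only on the quotients. Its finite poles are nodes and have order at most $n(n-1)/2$. Its degree is unbounded, but we shall show that few of its zeros lie in a gap. The proof has four parts.

1. We measure how fast the quotients vary near a point, and prove a compactness lemma.
2. Where they vary fast, $\omega$ is asymptotically a product of Wronskians of smaller families.
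3. Where they vary slowly, normalised mixtures have non-zero limits. This is the main point, since the terms of a mixture may cancel to any accuracy.
4. Parts 2 and 3 bound the number of zeros of $\omega$, and Rolle's theorem finishes the proof.

Part 3 uses Theorem 1 for fewer functions, so everything is proved in one induction on $n$.

Fix $s$; from now on all families are $s$-alternating. For each non-constant quotient, choose one point of $\hat{\mathbb R}$, not a node, between each two neighbouring maximal groups of zeros and of poles. These are the *cut points*. There are at most $sn^2$ of them. On an arc without cut points, the family can be ordered so that $f_l/f_j$ has no poles on the arc whenever $j$ precedes $l$.

For $z$ in the upper half-plane, put
$$\Lambda_\varphi(z)=\max_w\left|\frac{\varphi'(w)}{\varphi(w)}\right|\operatorname{Im}w,\qquad\Lambda(z)=\max_{j,l}\Lambda_{f_j/f_l}(z),$$
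where $w$ runs over the closed hyperbolic ball of radius $1$ about $z$. These quantities are invariant under $PSL_2(\mathbb R)$.

We work with sequences of families. We suppress the index and pass freely to subsequences, including diagonal ones. *Bounded* means bounded along the sequence. We assume that the cut points converge, and denote the finite set of their limits by $E$.

Meromorphic functions $G$ *converge* on a domain if, near each point, there is a convergent sequence of monic polynomials $P$ in a local coordinate such that the $PG$ are holomorphic and converge uniformly. A sequence is *tame* on a domain if some subsequence, after multiplication by non-zero real constants, converges there to a limit that is not identically zero.

We often use the following consequence of the maximum principle. Convergence on a punctured neighbourhood of a point extends to the point, provided the number of poles near it is bounded.

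**Lemma 4.** *Let $\varphi$ be a sequence of non-constant quotients, and let $\lambda=\Lambda_\varphi(i)$.*

*(a) The functions $\lambda^{-1}\varphi'/\varphi$ converge in the upper half-plane to a non-zero limit. If all nodes lie in $[-\infty,0]$, they converge in $\Omega=\mathbb C\setminus(-\infty,0]$.*

*(b) If $\lambda$ is bounded, then $\varphi$ is tame on $\hat{\mathbb C}\setminus E$. It has boundedly many zeros and poles, counted with multiplicity, in each compact subset of this domain.*

*(c) If moreover each compact subset of $0<|z|<1$ is eventually free of nodes, then the logarithmic derivative of the limit is meromorphic at $0$.*

*Proof.* After a hyperbolic rotation about $i$, we may assume that $\infty$ is neither in $E$ nor a node. Write $R=\varphi'/\varphi=\sum m_a/(z-a)$, so that $R=O(z^{-2})$ at infinity. Let $x_1,\dots,x_{2m}$ be the cut points of $\varphi$, and put
$$g(z)=\pm\frac{(z-x_1)\cdots(z-x_{2m})}{(1+z^2)^m},$$
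with the sign chosen so that all $m_ag(a)>0$. Then
$$g(z)R(z)=\sum_a\frac{m_ag(a)}{z-a}+P(z),\tag{3}$$
where $P$ is the sum of the principal parts at $\pm i$.

By Cauchy's estimates the coefficients of $P$ are $O(\lambda)$. The residues in (3) sum to zero, so $\sum m_ag(a)=O(\lambda)$. We may therefore assume that $g$, $P/\lambda$ and the positive measures $\lambda^{-1}\sum m_ag(a)\delta_a$ converge. Formula (3) and the maximum principle give the convergence in (a). The limit is non-zero by the definition of $\lambda$.

On a compact subset of $\hat{\mathbb R}\setminus E$, the function $|g|$ is bounded below, and $|m_a|\ge1$. This gives the count in (b). We may assume that the zeros and poles accumulate only on a discrete subset of $\hat{\mathbb C}\setminus E$. Away from that subset $R$ converges by (3), and so does $\varphi/|\varphi(i)|$. The convergence extends to the excluded points.

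In (c), the limit measure has no mass in a punctured neighbourhood of the point in question. So the limit of (3) is meromorphic there. □

By (a), if $\Lambda(z)$ is bounded, it remains bounded at points within bounded hyperbolic distance of $z$. Part 3 of the outline is the following statement.

**$(A_n)$** *If $\Lambda(i)$ is bounded for a sequence of families of $n$ functions, and $F\not\equiv0$ are mixtures, then $F/f_1$ is tame on $\hat{\mathbb C}\setminus E$.*

The *excess* of a rational function in a disc is the number of its poles there minus the number of its zeros, both counted with multiplicity. We write $D(p,t)$ for the open disc with centre $p$ and radius $t$.

**Lemma 5.** *Assume $(A_n)$.*

*(a) For a sequence of linearly independent families with $\Lambda(i)$ bounded, the span of the $f_j/f_1$ has a basis converging on $\hat{\mathbb C}\setminus E$ to linearly independent functions. Moreover, $\omega$ is tame on $\mathbb C\setminus E$.*

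*(b) For every $K$ there is $C$ with the following property. Suppose that $p\in\mathbb R$, that $\Lambda(p+it)\le K$, and that no cut point satisfies $t/2<|x-p|<2t$. Then for $2t/3\le t'\le3t/2$, the excess in $D(p,t')$ of every non-zero $F/f_j$ is at most $C$ in absolute value. The same holds for $\omega$ if the family is independent.*

*Proof.* (a) Choose a basis of the real span which is orthonormal for $\operatorname{Re}\int u\bar v$ over a small disc about $i$. By $(A_n)$ its elements converge. No rescaling is needed, because their norms equal one. The limits are orthonormal and real on $\mathbb R$, so they are independent over $\mathbb C$, and their Wronskian is not identically zero. Together with Lemma 4(b), this shows that $\omega$ is tame.

(b) Otherwise take a sequence of counterexamples, normalised to $p=0$ and $t=1$. The functions in question are tame on $1/2<|z|<2$. Hence they have boundedly many zeros and poles in compact parts of this annulus, and their winding numbers along a suitable circle are eventually constant. This is a contradiction. □

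**Proposition 2.** *Assume $(A_m)$ for all $m\le n$, and let $\theta<\pi$. For linearly independent families of at most $n$ functions with all nodes in $[-\infty,0]$, the number of zeros of $\omega$ in the sector $\{z\ne0:|\arg z|\le\theta\}$ is bounded in terms of $n,s,\theta$.*

*Proof.* **Step 1.** Consider a sequence of such families. Let $\partial^n+b_1\partial^{n-1}+\dots+b_n$ be the operator annihilating all $f_j/f_1$. We claim that $\omega$ is tame on $\Omega$, and that
$$b_k=O\big((1+\Lambda(i))^k\big)$$
locally uniformly outside a discrete subset of $\Omega$. We use induction on $n$.

If $\Lambda(i)$ is bounded, the basis in Lemma 5(a) is holomorphic on $\Omega$, so it converges on all of $\Omega$. The claim follows.

Suppose that $\lambda=\Lambda(i)\to\infty$. Put $j$ and $l$ in the same class if $\Lambda_{f_j/f_l}(i)=o(\lambda)$. There are at least two classes. For a class $S$, let $n_S$ be its size, $f_S$ its first member, and $\omega_S$ its normalised Wronskian. By Lemma 4(a), the functions $\lambda^{-1}(\log(f_S/f_1))'$ converge on $\Omega$ to pairwise different functions $\xi_S$.

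Let $Z$ be the discrete set consisting of the exceptional sets of the classes, the zeros of the limits of the $\omega_S$, and the zeros of the differences $\xi_S-\xi_T$. Take any sequence $z_*\to z_0\in\Omega\setminus Z$, and substitute $z=z_*+y/\lambda$.

By induction, in the variable $y$ the operator of the class $S$ tends to $\partial^{n_S}$. So its solutions with standard initial data at $y=0$ tend to $y^m/m!$, $0\le m<n_S$. Multiplied by $f_S/f_1$, normalised to equal $1$ at $y=0$, they tend to
$$\frac{y^m}{m!}\,e^{\xi_S(z_0)y}.$$
The Wronskian of all these limits at $y=0$ is a non-zero confluent Vandermonde determinant. Hence $b_k=O(\lambda^k)$ and
$$\frac{\omega}{\lambda^{\sum_{S<T}n_Sn_T}\prod_S\omega_S}\longrightarrow\pm\prod_{S<T}(\xi_T-\xi_S)^{n_Sn_T},\tag{4}$$
locally uniformly outside $Z$. Since $\omega$ is holomorphic on $\Omega$, it is tame there. This proves the claim.

**Step 2.** We prove the proposition by induction on $n$. The case $n=1$ is trivial and $n=2$ is Lemma 1, so let $n\ge3$. Step 1, applied after rescaling $z$, has two uniform consequences.

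First, $\omega$ has boundedly many zeros in each part $t\le|z|\le2t$ of the sector.

Second, for each $\epsilon>0$ there is $K$ such that any zero $z$ in the sector with $\Lambda(i|z|)>K$ lies within $\epsilon|z|$ of a zero of $\omega_S$ for some proper subfamily $S$. Indeed, when $\Lambda(i)\to\infty$, formula (4) expresses the limit of $\omega$ as a product of limits belonging to classes and to pairs, and Hurwitz's theorem applies.

Take $\epsilon$ small and apply the induction hypothesis in a wider sector. It follows that only boundedly many zeros have $\Lambda(i|z|)>K$.

**Step 3.** Discard these zeros. Discard also the boundedly many zeros whose modulus is within a factor $2$ of the modulus of a cut point. The moduli of the cut points divide the remaining zeros into boundedly many groups.

Let $t_1$ and $t_2$ be the least and greatest moduli in one group, and consider the annulus $2t_1/3\le|z|<3t_2/2$. Lemma 5(b) applies at both of its boundary circles.

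The nodes in the annulus lie on a single segment of the negative axis without cut points. So each quotient has only zeros or only poles there, and Lemma 5(b) bounds their number. Thus $\omega$ has boundedly many poles in the annulus. By Lemma 5(b) again, it has boundedly many zeros there. □

**Proposition 3.** *If $(A_m)$ and Theorem 1 hold for all $m<n$, then $(A_n)$ holds.*

*Proof.* Put $G=F/f_1$. By Lemma 4(b), $G$ has boundedly many poles in each compact subset of $\hat{\mathbb C}\setminus E$.

**Step 1.** It suffices to prove that every such sequence $G$ also has boundedly many zeros in each of these compact sets.

Indeed, normalise $G$ to have maximum modulus $1$ on a small closed disc about $i$, and apply this statement to $G$ and $G-2$. We may assume that the points where $G$ equals $0$, $2$ or $\infty$ accumulate only on a discrete subset of $\hat{\mathbb C}\setminus E$. Off that subset $G$ converges by Montel's theorem, and the limit is finite. The convergence extends to the excluded points, and the normalisation makes the limit non-zero.

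Suppose, then, that the number of zeros in some compact set tends to infinity. We may assume that $\infty\notin E$.

**Step 2.** Call a sequence of discs $D(p,r)$, centred at cut points, a *funnel* if:

- $\Lambda(p+ir)$ is bounded;
- each cut point $x$ either is *inner*, meaning $|x-p|=o(r)$, or satisfies $|x-p|\ge2r$;
- the excess of $G$ in $D(p,r)$ tends to $+\infty$.

The total excess on the sphere is zero. So some disc of small fixed radius near a point of $E$ gives a funnel. Among all funnels of all subsequences, choose one with the fewest inner cut points. Translate so that $p=0$, and let $r'\ge0$ be the largest modulus of an inner cut point.

Call a sequence of radii $0<t\le r$ *accessible* if $\Lambda(it')$ is bounded uniformly for $t\le t'\le r$, and the quotients have boundedly many zeros and poles, with multiplicity, in $t\le|z|\le r$. In that case the excess of $G$ in $D(0,t)$ still tends to $+\infty$. By Lemma 4, $r$ is accessible. Also, if $t$ is accessible, then so is any sequence $t''\le t$ with $t/t''$ bounded and $t''\ge2r'$.

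We claim that $r'=o(t)$ for every accessible $t$. Otherwise, along a subsequence, $r'>0$ and $2r'$ is accessible. After division by $r'$, the inner cut points have at least two distinct limits. For each limit, take a disc of radius $\delta r'$ about a corresponding cut point, with $\delta$ small and fixed. By Lemma 4(b), $G$ has boundedly many poles in the rest of $D(0,2r')$. So one of these discs is a funnel with fewer inner cut points, a contradiction.

Consequently, accessibility is preserved when $t$ is decreased by a bounded factor. Moreover,
$$\text{if $t$ is accessible, then $G(tz)$ is not tame on } 0<|z|<2.\tag{5}$$
Otherwise the winding number of $G$ along some circle $|z|=ct$, $0<c<1$, would be bounded, although $ct$ is accessible. On the other hand, the quotients are tame at each accessible scale. By induction, so is $F_S/f_1$ for every non-zero mixture $F_S$ of a proper subfamily.

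List the distinct nodes in $|x|\le r$ as $a_1,a_2,\dots$ in order of non-increasing modulus. Put $t_0=r$ and $t_q=|a_q|$. If $t_q$ is accessible, then $a_{q+1}$ eventually exists, since the excess in $D(0,t_q)$ is positive. After passing to a diagonal subsequence there are two cases, treated in the next two steps.

**Step 3.** Suppose that $t_q$ is accessible and $t_{q+1}$ is not accessible along any subsequence. Then $t_{q+1}=o(t_q)$. We shall find a scale at which some quotient develops an essential singularity.

For each quotient $\varphi$, expand $z\varphi'/\varphi$ in a Laurent series on $t_{q+1}<|z|<t_q$. Write it as $\psi^++\psi^-$, where $\psi^-$ contains the negative powers. Let $M(t)$ be the maximum of $|\psi^-|$ on $|z|=t$ over all quotients. This is a non-increasing function of $t$.

Put $\rho=t_q/2$. By Lemma 4 and Cauchy's formula, $M(\rho)$ is bounded and every $\psi^+$ is bounded on $|z|\le\rho$. Hence any $t\in(t_{q+1},\rho]$ with $M(t)$ bounded is accessible. It follows that $M(2t_{q+1})\to\infty$.

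Choose $t$ with $M(t)=M(\rho)+1$. This $t$ is accessible, so $r'=o(t)$ and $t_{q+1}=o(t)$. At scale $t$, the normalised quotients converge on $0<|z|<2$ to functions without zeros or poles. By Lemma 4(c), their logarithmic derivatives are meromorphic at $0$. Since $M(t)\ge1$, at least one limit is not itself meromorphic at $0$.

Put $j$ and $l$ in the same class if the limit of $f_j/f_l$ is meromorphic at $0$. There are at least two classes. Split $F=\sum F_S$ accordingly, omitting zero terms, and choose a member $f_S$ of each class. Let $\varphi_S$ and $Q_S$ be the non-zero normalised limits of $f_S/f_1$ and $F_S/f_S$.

Each $Q_S$ is meromorphic at $0$. To see this, note that there is $K$ such that, for each fixed $0<\epsilon\le1$, the subfamily $S$ eventually satisfies $\Lambda(i\epsilon t)\le K$. Apply Lemma 5(b) to this subfamily at the radii $t$ and $\epsilon t$. There are no nodes between them. So any non-zero function $F_S/f_S-c$, with $c$ real, eventually has at most $2C$ zeros between these radii, with $C$ independent of $\epsilon$. By Hurwitz's theorem, a non-constant $Q_S$ takes each real value finitely often near $0$. Picard's theorem proves the assertion.

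Next, the functions $u_S=Q_S\varphi_S$ are linearly independent over the field of germs meromorphic at $0$. Their logarithmic derivatives belong to this field. Differentiating a shortest relation and eliminating one term would therefore show that two of its terms have a constant ratio. Then some $\varphi_S/\varphi_T$ with $S\ne T$ would be meromorphic at $0$, which is false.

Finally, $G(tz)$ is a linear combination of sequences converging to the $u_S$. After division by the largest coefficient, it converges to a non-trivial combination of the $u_S$. This contradicts (5).

**Step 4.** Suppose that every $t_q$ is accessible. For each $q$, we may assume that the sign of $a_q$ and the orders of all quotients at $a_q$ are eventually constant. By symmetry, assume that infinitely many $a_q$ are positive.

The interval $(r',2r)$ has no cut points. Renumber the family so that $f_l/f_j$ has no poles there for $j<l$. This does not affect (5), since the quotients are tame.

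Let $m$ be the least index such that $f_{m+1}/f_m$ vanishes at infinitely many of the positive $a_q$. Write
$$F=F_A+F_B,\qquad A=\{1,\dots,m\},\quad B=\{m+1,\dots,n\}.$$
Both parts are non-zero by (5). By the choice of $m$, there is $q_0$ such that for every $q_1>q_0$ the interval $(t_{q_1},t_{q_0})$ is eventually a gap for the subfamily $A$.

Take $q>q_0$ such that $a_q$ is a positive zero of $f_{m+1}/f_m$. At scale $t_q$, both $F_A/f_1$ and $F_B/f_1$ are tame, while their sum is not. So their normalised limits are proportional.

At this scale $F_B/f_1$ is holomorphic near $z=1$ and vanishes at $1$, because each of its terms does. Hence the limit of $F_A/f_1$ also vanishes at $1$. This limit is real and not identically zero, so either it or its derivative changes sign at $1$. Consequently, $F_A/f_1$ is eventually non-constant and has a zero or a critical point in $(0.9\,t_q,\,1.1\,t_q)$.

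Each $t_q/2$ is accessible, so for all sufficiently large $q'$ we eventually have $t_{q'}<t_q/2$. We can therefore find arbitrarily many disjoint intervals of the above form inside a single gap of $A$. This contradicts Theorem 1 for $m<n$ functions. □

*Proof of Theorem 1.* We prove the theorem and $(A_n)$ together. Both are trivial for $n=1$. If both hold for fewer than $n$ functions, then Proposition 3 gives $(A_n)$, and Proposition 2 applies. The rest is the classical Wronskian argument, as in [VP] and [KPT].

Let $F/f_1$ be non-constant. After a real Möbius transformation and division by $f_1$, we may assume that $f_1=1$, that the nodes lie in $[-\infty,0]$, and that the gap lies in $(0,\infty)$. Passing to a subfamily, we may assume that $F=c_1f_1+\dots+c_mf_m$, with $f_1,\dots,f_m$ independent and $c_m\ne0$.

Put $W_0=1$ and $W_k=W(f_1,\dots,f_k)$. By Proposition 2, each $W_k$ has at most $C=C(n,s)$ positive zeros. The functions $G_k=W(f_1,\dots,f_{k-1},F)/W_k$ satisfy
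$$G_1=F,\qquad G_m=c_m,\qquad G_k'=\frac{W_{k-1}W_{k+1}}{W_k^2}\,G_{k+1}.$$
Write $Z$ for the number of distinct positive zeros. This identity and Rolle's theorem give
$$Z(G_k')\le Z(G_{k+1})+2C,\qquad Z(G_k)\le Z(G_k')+C+1.$$
Hence $Z(F)+Z(F')\le2n(3C+1)$. □

Since the bound does not depend on the number of factors, it passes to infinite products, including the Laguerre–Pólya class.

**Corollary 1.** *Let $f_1,\dots,f_n$ be entire functions of the form*
$$x^me^{\alpha x+\beta x^2}\prod_a(1-x/a)e^{x/a},$$
*with $\alpha,\beta$ and all $a$ real and $\sum a^{-2}<\infty$. Suppose that for each quotient the real line can be divided into at most $s$ intervals, none containing both a zero and a pole. Then a real linear combination $F\not\equiv0$ has at most $N(n,s+3)$ zeros in any open interval on which no $f_j$ vanishes.*

*Proof.* By Lemma 3, applied with $h=\pm f_1$, it suffices to bound the number of sign changes. Truncate all products at $|a|\le T$, and approximate the remaining exponential factors by (2) with a common $m>T$. This adds only the nodes $m$, $-m$ and $\infty$, so the resulting rational family is $(s+3)$-alternating. Any finite number of sign changes survives a sufficiently close approximation. □

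## References

[A] M. Avendaño, *The number of roots of a lacunary bivariate polynomial on a line*, J. Symbolic Comput., vol. 44 (2009), pp. 1280–1284.

[BKLNZ] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, D. Zakharov, *Estimating the number of real zeros of linear combinations of radicals of polynomials*, arXiv:2609.02871 (2026).

[CW] M. Á. Carreira-Perpiñán, C. K. I. Williams, *On the number of modes of a Gaussian mixture*, in: *Scale Space Methods in Computer Vision*, Springer, 2003.

[D] X. Duan, *Critical points of line restrictions of signed point-charge potentials*, arXiv:2608.28376 (2026).

[DN] A. Doan, D. Novikov, *Critical points of one-dimensional Gaussian mixtures*, preprint (2013).

[DS] H. Davenport, A. Schinzel, *A combinatorial problem connected with differential equations*, Amer. J. Math., vol. 87 (1965), pp. 684–694.

[GNS] A. Gabrielov, D. Novikov, B. Shapiro, *Mystery of point charges*, Proc. Lond. Math. Soc., vol. 95 (2007), pp. 443–472.

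[K] A. G. Khovanskii, *Fewnomials*, Transl. Math. Monogr., vol. 88, Amer. Math. Soc., 1991.

[KMV] A. T. Kalai, A. Moitra, G. Valiant, *Efficiently learning mixtures of two Gaussians*, Proc. 42nd ACM STOC (2010), pp. 553–562.

[KPT] P. Koiran, N. Portier, S. Tavenas, *A Wronskian approach to the real τ-conjecture*, J. Symbolic Comput., vol. 68 (2015), pp. 195–214.

[O] G. Oliveira, *Critical points of point charge potentials along lines*, arXiv:2609.00336 (2026).

[OPS] S. Oh, A. Postnikov, D. E. Speyer, *Weak separation and plabic graphs*, Proc. Lond. Math. Soc., vol. 110 (2015), pp. 721–754.

[S] B. W. Silverman, *Using kernel density estimates to investigate multimodality*, J. Roy. Statist. Soc. Ser. B, vol. 43 (1981), pp. 97–99.

[VP] M. Voorhoeve, A. J. van der Poorten, *Wronskian determinants and the zeros of certain functions*, Indag. Math., vol. 37 (1975), pp. 417–424.
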